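# Continuous Rank Measures of Finite Degree: Propriety Forces a Single Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank based measure of association is proper if, for a given marginal distribution of the outcome, one fixed ordering of conditional distributions always yields an optimal ranking of cases. The area under the curve (AUC) is proper, whereas the C index in general is not. We determine the consequences of propriety for regular rank measures, that is, measures that break ties at random, are weakly continuous, and are polynomial of bounded degree along mixtures. The class contains the population versions of rank U-statistics of every order.

Every proper regular measure depends on the joint distribution of predictor and outcome through a single planar curve. The ordering need not be continuous or measurable, and the outcome may be multivariate. For real-valued outcomes and regular measures that respect the concordance order, propriety is equivalent to being a monotone functional of a weighted concentration curve. A ratio of conditional expectations is then an optimal predictor. Every symmetric regular coefficient that is proper for continuous outcomes is a polynomial in a correlation of transformed ranks. Consequently, among the normalizations of symmetric regular coefficients that reduce to AUC, the coefficient of monotone association of Walz, Eberl and Gneiting (2025) is the only proper one.

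*Keywords*: area under the curve, C index, coefficient of monotone association, concentration curve, elicitation, isotonic regression, Spearman's Rho

## 1 Introduction

A performance measure tells forecasters what to aim for. For point forecasts, the theory of consistent scoring functions identifies the feature of the predictive distribution that a loss function rewards (Lambert et al., 2008; Gneiting, 2011). The same question arises when a predictor $X$ of an outcome $Y$ is judged by its ranks alone. For a dichotomous outcome and the area under the receiver operating characteristic curve (AUC), the answer is to sort cases by their conditional event probability (Clémençon et al., 2008).

For general outcomes there are competing extensions of AUC. Walz et al. (2025) study two of them, the C index and the coefficient of monotone association,

$$\operatorname{CID}(X,Y)=\frac12\left(\frac{\tau(X,Y)}{\tau(Y,Y)}+1\right),\qquad \operatorname{CMA}(X,Y)=\frac12\left(\frac{\operatorname{cov}(\bar F(X),\bar G(Y))}{\operatorname{var}\bar G(Y)}+1\right).$$

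Here $\tau$ is Kendall's Tau, and $\bar F$ and $\bar G$ are the mid distribution functions of $X$ and $Y$. The first measure connects AUC to Kendall's Tau, and the second connects it to Spearman's Rho. Walz et al. express a mild preference for CMA, on account of its stability under discretization. They also ask whether the optimality of the pool-adjacent-violators (PAV) algorithm for AUC (Fawcett and Niculescu-Mizil, 2007) carries over to such measures.

Both issues lead to a more basic question. *Which rank measures can be maximized by looking at each case separately?* We call a measure proper if sorting cases by some fixed criterion, applied to their conditional distributions, is always optimal. Under an improper measure, even a forecaster who knows every conditional distribution and the marginal distribution of the outcome has no such criterion.

Earlier answers concern particular families. Byrne (2016) studies the propriety of rank-sum scores for binary outcomes. For measures built from pairwise comparisons, Uematsu and Lee (2015) show that a ratio of expectations is optimal when there are three categories or the costs have a special form. The mechanism is known in utility theory, where a transitive skew-symmetric bilinear preference is represented by a ratio of linear functionals (Chew, 1983; Fishburn, 1983). Nowak-Vila et al. (2023) show that the ranking which maximizes the C index can depend on the composition of the cohort. For a fixed finite set of items, Calauzènes and Usunier (2020) characterize the losses that are minimized by sorting expected utilities.

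We prescribe neither a formula for the measure nor a form for the sorting criterion. The measure is only required to be *regular*: it breaks ties at random, is weakly continuous, and has finite degree along mixtures. The pairwise arguments do not extend to this class, because the effect of interchanging two cases can depend on the ranks of all the others. We obtain three results.

1. Every proper regular measure is a function of one planar curve, for outcomes in any Polish space (Theorem 2.2). Neither continuity nor finite degree can be dropped.
2. For real-valued outcomes and regular measures that respect the concordance order, this condition is also sufficient (Theorem 2.5). Every such proper measure is maximized by a ratio of conditional expectations and, for predictors with finitely many values, is optimally recalibrated by PAV.
3. Symmetric regular coefficients that are proper for continuous outcomes are polynomials in a correlation of transformed ranks (Theorem 3.1). Only the multiples of Spearman's Rho reduce to AUC after normalization, and this characterizes CMA (Corollary 3.2).

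Section 2 treats general rank measures, Section 3 treats rank correlation coefficients, and Section 4 discusses the scope of the results. All proofs are in the appendices.

## 2 Proper rank measures: Population setting

### 2.1 Regularity and propriety

Let the outcome $Y$ take values in a Polish space, and fix its distribution $G$. For a real-valued predictor $X$ with distribution function $F$, the randomized grade

$$U=F(X-)+\zeta\,\big(F(X)-F(X-)\big)$$

is uniform on $[0,1]$, where $\zeta$ is an independent uniform variable. Let $\mathcal C_G$ be the set of joint laws with uniform first marginal and second marginal $G$. A *rank measure* is a function $M:\mathcal C_G\to\mathbb R$. We write $M(X,Y)$ for its value at the law of $(U,Y)$.

The measure is *regular* if

- **(R1)** it is continuous under weak convergence in $\mathcal C_G$, and
- **(R2)** there is a $d$ such that $\lambda\mapsto M((1-\lambda)C+\lambda C')$ is a polynomial of degree at most $d$ on $[0,1]$, for all $C,C'\in\mathcal C_G$.

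For copulas, (R1) is the continuity axiom of Scarsini (1984). The notion of degree is that of Edwards and Taylor (2009); see Koike and Tsunekawa (2026) for degree two.

The expectation of any bounded measurable function of $Y_1,\dots,Y_d$ and the ranks of $U_1,\dots,U_d$, for independent copies $(U_i,Y_i)$, is regular. So is $\mathbb E[g(U)b(Y)]$ for square integrable $g$ and $b$. In both cases (R1) holds because the marginals are fixed, so that approximation by continuous integrands is uniform over $\mathcal C_G$. Sums and products of regular measures are regular, and normalizing constants may depend on $G$ in any way. In particular, CMA and CID are regular.

**Definition 2.1.** A rank measure $M$ is *proper* if there is a complete and transitive relation $\preceq$ on outcome distributions with the following property. Let $Y\sim G$, let $Z$ be a covariate with finitely many values, and let $z_1,\dots,z_k$ be any enumeration of these values such that

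$$\mathcal L(Y\mid Z=z_1)\preceq\cdots\preceq\mathcal L(Y\mid Z=z_k).$$

Then the predictor that gives rank $i$ to $z_i$ maximizes $M$ among the one-to-one functions of $Z$.

This is a weak requirement. The relation may depend on $G$ and need not be continuous, measurable, or induced by a real-valued functional. The optimum need not be unique. As in Byrne (2016), equivalent cases may be listed in any order.

### 2.2 A proper regular measure depends on a single curve

For $a,b\in L^1(G)$, the *$(a,b)$-curve* of $(X,Y)$ is

$$\gamma(u)=\Big(\mathbb E\big[a(Y)\mathbf 1\{U\le u\}\big],\ \mathbb E\big[b(Y)\mathbf 1\{U\le u\}\big]\Big),\qquad 0\le u\le1.$$

Two curves $\gamma,\gamma'$ are regarded as the same if $\gamma\circ\theta=\gamma'\circ\theta'$ for continuous nondecreasing maps $\theta,\theta'$ of $[0,1]$ onto itself.

If $Y$ is dichotomous and $a,b$ are the class indicators, this is the ROC curve up to a change of coordinates. For $a=1$ it is the concentration curve of $b(Y)$. For nonnegative $a$ it is a weighted concentration curve, akin to the ordered Lorenz curve of Frees et al. (2011).

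**Theorem 2.2.** *If $M$ is regular and proper, there are $a,b\in L^1(G)$ such that $M(X,Y)$ depends on $(X,Y)$ only through its $(a,b)$-curve.*

Propriety concerns only the maximizers of $M$, yet the conclusion applies to all predictors. However rich the outcome, a proper regular measure retains just two numerical features of it, and it uses them only through their cumulative sums.

**Corollary 2.3.**

(a) *The C index is improper whenever the real-valued outcome has at least four support points.*

(b) *For $K\ge3$ ordered classes, the volume under the ROC surface, $\mathbb P(U_1<\cdots<U_K\mid Y_1=1,\dots,Y_K=K)$, is improper.*

(c) *Let $G$ be uniform on $[0,1]$. No regular measure has, for every finite-valued $Z$, as its optimal one-to-one rankings exactly those that sort the conditional lower medians.*

Part (a) is a fixed-marginal form of the known consequence of nontransitivity (Nowak-Vila et al., 2023). The measure in (b) is discussed by Nakas and Yiannoutsos (2004). The proof of (c) works for a quantile at any level in $(0,1)$.

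**Remark 2.4** (both regularity conditions are needed). Let $G$ be uniform on $[0,1]$. The coefficient of Chatterjee (2021) satisfies (R2) and is proper. The measure

$$-\inf\big\{\mathbb E|g(U)-Y| : g:[0,1]\to[0,1]\text{ nondecreasing}\big\}\tag{1}$$

satisfies (R1) and is proper. Neither is a function of one curve. Up to an additive constant, (1) is the discrimination component of the absolute error under isotonic recalibration (Gneiting and Resin, 2023).

### 2.3 Monotone measures, ratios of expectations, and the PAV algorithm

Now let $Y$ be real-valued. We call $M$ *monotone* if it does not decrease when the joint distribution function of $(U,Y)$ increases pointwise. This is the usual concordance axiom, and CMA and CID satisfy it.

If $a\ge0$ and $b$ vanishes wherever $a$ does, the $(a,b)$-curve is the graph of a function $L_{X,Y}$ on $[0,\mathbb E\,a(Y)]$. In this setting we have a full characterization.

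**Theorem 2.5.** *For a regular monotone measure $M$, the following are equivalent.*

(a) *$M$ is proper.*

(b) *$M$ depends only on the $(a,b)$-curve, for some $a,b\in L^1(G)$.*

(c) *There are $a,b\in L^1(G)$, with $a\ge0$ and $b=0$ on $\{a=0\}$, such that $L_{X,Y}\le L_{X',Y'}$ implies $M(X,Y)\ge M(X',Y')$.*

The weak requirement in Definition 2.1 therefore entails much stronger optimality properties.

**Corollary 2.6.** *Let $M$ be regular, monotone and proper, with $a,b$ as in Theorem 2.5(c).*

(a) *For an arbitrary covariate $Z$, the predictor*

$$T=\frac{\mathbb E[b(Y)\mid Z]}{\mathbb E[a(Y)\mid Z]},\qquad 0/0:=0,\tag{2}$$

*maximizes $M$ among all measurable functions of $Z$.*

(b) *If $X$ has finitely many values, the isotonic regression of $b(Y)/a(Y)$ on $X$ with weights $a(Y)$ maximizes $M$ among all nondecreasing transformations of $X$.*

For CMA one can take $a=1$ and $b=\bar G$, since $\operatorname{cov}(\bar F(X),\bar G(Y))=\frac14-\int_0^1L_{X,Y}$. Thus CMA rewards the conditional expected grade, and its sample version is optimized by applying PAV to the mid ranks of the outcomes. This special case is elementary. The content of Theorem 2.5 is that every regular monotone proper measure works in the same way.

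## 3 Proper rank correlation coefficients

### 3.1 Symmetry leaves only correlations of transformed ranks

A *coefficient* is a rank measure $\kappa$ for uniform $G$, that is, a function of a copula. It is *symmetric* if it is unchanged when the two variables are interchanged. For arbitrary real $X$ and $Y$, let $\kappa(X,Y)$ be its value at the law of the randomized grades $(U,V)$, with independent randomizations. In this way $\kappa$ defines a rank measure for every outcome distribution on $\mathbb R$.

**Theorem 3.1.** *Let $\kappa$ be a nonconstant, symmetric, regular coefficient.*

(a) *If $\kappa$ is proper for uniform $G$, there are a polynomial $\Phi$ and a function $b\in L^2[0,1]$ with mean zero such that*

$$\kappa(X,Y)=\Phi\big(\mathbb E[b(U)b(V)]\big).\tag{3}$$

(b) *If $\kappa$ is monotone, it is proper for uniform $G$ if and only if (3) holds with $b$ nondecreasing and $\Phi$ nondecreasing on the range of its argument. It is then proper for every $G$.*

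The correlations of transformed ranks in (3) have been studied by Hofert and Koike (2019). They include Spearman's Rho, Blomqvist's Beta and the normal scores correlation, which are therefore proper. Gini's Gamma has degree one but is not such a correlation (Hofert and Koike, 2019, Remark 2), so it is improper.

### 3.2 A characterization of CMA

We say that $\kappa$ *bridges to AUC* at $\pi\in(0,1)$ if, for dichotomous $Y$ with success probability $\pi$, we have $\kappa(Y,Y)\ne0$ and

$$\frac12\left(\frac{\kappa(X,Y)}{\kappa(Y,Y)}+1\right)\tag{4}$$

equals $\operatorname{AUC}(X,Y)$ for every $X$. Kendall's Tau turns (4) into CID, and Spearman's Rho turns it into CMA. All their convex combinations bridge to AUC as well, so the bridge property does not single out a measure. Propriety does.

**Corollary 3.2.** *Let $\kappa$ be a symmetric regular coefficient that bridges to AUC at some $\pi$. Then $\kappa$ is proper for uniform $G$ if and only if it is a nonzero multiple of Spearman's Rho. In that case, (4) equals $\operatorname{CMA}(X,Y)$ for every nondegenerate $Y$.*

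## 4 Discussion

The results give a decision theoretic reason to prefer CMA when predictors are compared or trained by a rank criterion. Among the bridges from symmetric regular coefficients to AUC, it alone gives forecasters a target that they can compute case by case, for every outcome distribution. This does not diminish the C index as a description of a given joint law. Moreover, the C index has a casewise optimum within restricted models, such as stochastically ordered families (Nowak-Vila et al., 2023).

Theorem 2.2 also limits what can be achieved for multivariate outcomes. With a real-valued predictor, every proper regular measure must first reduce the outcome to two numbers.

Our results concern population values and real-valued predictors. They do not cover measures such as Goodman and Kruskal's Gamma, which discard ties in the predictor. Two open problems are to weaken finite degree to analyticity along mixtures, and to decide whether a nearly proper measure must be close to a function of one curve.

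## Appendix A: Proof of Theorem 2.2

The proof shows that cases at the boundary between the lower and upper parts of the ordering can be interchanged in any surroundings. These interchanges then generate all changes that preserve one curve. Adjacent interchanges are a classical device in scheduling (Smith, 1956), and hyperplane level sets are familiar from elicitation (Lambert et al., 2008). Our treatment of an arbitrary ordering is modeled on limits of permutations (Hoppen et al., 2013).

### A.1 Lists and profiles

The *mass* of $f\in L^\infty=L^\infty(G)$ is $m(f)=\int f\,dG$. A *block* is an element of positive mass, and a *type* is an element of mass one. Both may take negative values. The type of a block $f$ is $f/m(f)$. A *list* is a finite sequence of blocks that sum to the constant function $1$.

A *profile* is a function $\varphi\in L^\infty(du\otimes G)$ whose integral in either variable equals one. We regard $\varphi(u)=\varphi(u,\cdot)$ as a type. A list $(f_1,\dots,f_k)$ determines a step profile, which equals the type of $f_i$ on the $i$th of $k$ consecutive intervals of lengths $m(f_i)$. Cutting a block into positive multiples of itself leaves the profile unchanged.

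If $X$ has values $x_1<\dots<x_k$, the functions $f_i=\mathbb P(X=x_i\mid Y=\cdot)$ form a nonnegative list whose profile is the density of $(U,Y)$. All nonnegative lists arise in this way. We identify a nonnegative type with the distribution that has it as its $G$-density.

For any profile $\varphi$, the function $1+\lambda(\varphi-1)$ is a probability density when $|\lambda|$ is small. By (R2), its $M$-value is a polynomial in $\lambda$, and we define $M(\varphi)$ by evaluating this polynomial at $\lambda=1$. The extension has two properties.

- **(E1)** $M$ is a polynomial of degree at most $d$ on each finite-dimensional affine space of profiles.
- **(E2)** $M(\varphi_k)\to M(\varphi)$ whenever a bounded sequence of profiles $\varphi_k$ converges to $\varphi$ in the weak-star topology.

For (E1), enlarge the space to contain $1$ and interpolate on a small cube around $1$. For (E2), Lagrange interpolation writes $M(\varphi)$ as a linear combination of $d+1$ values $M(1+\lambda_j(\varphi-1))$ at probability densities. The nodes and coefficients depend only on a bound for $\|\varphi\|_\infty$, so (R1) applies.

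A *transfer of $n$* replaces adjacent blocks $f,g$ by $f+n,g-n$, provided both masses remain positive. We use the following fact repeatedly.

- **(E3)** If two lists of equal length differ blockwise by elements of a linear space $N'$, finitely many transfers of elements of $N'$ turn one into the other. Only the blocks from the first to the last differing one are involved.

To see this, move along the segment between the lists in small steps, and carry out each step from left to right. The masses are bounded away from zero on the segment, so they stay positive.

### A.2 Propriety yields free hyperplanes

Fix a finite-dimensional space $W\subset L^\infty$ with $1\in W$ and $\dim W\ge3$. Fix also $\delta\in(0,\frac12)$, and put $J=(\delta,1-\delta)$. In this subsection all blocks lie in $W$. Let $A$ be the affine space of types in $W$.

An affine subspace $H\subset A$ is *free* if $M(\varphi)=M(\varphi')$ whenever the step profiles $\varphi,\varphi'$ agree outside a closed interval $I\subset J$ and both take values in $H$ on $I$.

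**Lemma A.1.** *If $M$ is regular and proper, then $A$ contains infinitely many free hyperplanes.*

*Proof.* Give $A$ a Euclidean metric in which the closed unit ball $B$ around $1$ consists of nonnegative functions. Let $O$ be the open ball of radius $\delta/2$ around $1$.

*Step 1: Labels.* Take an equidistributed sequence $P_1,P_2,\dots$ in $B$. Rank its first $k$ terms according to $\preceq$, breaking ties arbitrarily, and let $\nu_k$ be the empirical law of the pairs $(P_i,\operatorname{rank}(P_i)/k)$. Along a subsequence, $\nu_k$ converges weakly to a law $\nu$ on $B\times[0,1]$ with uniform marginals. Let $S$ be its support, and call $t$ a *label* of $P$ if $(P,t)\in S$. Since $S$ is compact, every $P\in B$ has a label.

Call a tuple in $B$ *admissible* if it is a limit of $\preceq$-nondecreasing tuples in $B$. Limits of admissible tuples are admissible. We need two further properties.

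- **(S1)** Any finite family of labeled types has an admissible arrangement with nondecreasing labels. It can be chosen to remain admissible whenever further types are inserted according to their labels, provided these labels differ from each other and from the given ones.
- **(S2)** A list whose types form an admissible tuple maximizes $M$ among its permutations.

For (S1), approximate each given point of $S$ by atoms of $\nu_k$, and pass to a subsequence along which their order is constant. Any further points of $S$ can be approximated along the same subsequence.

For (S2), write the list as $(m_iQ_i)_i$, and let the nondecreasing tuples $(Q_i^k)_i$ converge to $(Q_i)_i$. Choose positive $\varepsilon_k\to0$ such that

$$\rho_k=1-(1-\varepsilon_k)\sum_i m_iQ_i^k\ge0.$$

Insert $\rho_k$, which has mass $\varepsilon_k$, among the blocks $(1-\varepsilon_k)m_iQ_i^k$ according to $\preceq$. By propriety, the resulting list is at least as good as each of its permutations. Now let $k\to\infty$ and use (R1).

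*Step 2: From sorted to arbitrary surroundings.* For a nonempty open interval $T\subset(0,1)$, let $E_T$ be the set of types with a label in $T$, and let $K_T$ be the interior of its convex hull. The set $E_T$ is $\sigma$-compact. It has positive Lebesgue measure in every neighborhood of each of its points. Hence $K_T$ is also the interior of the convex hull of the set $E_T^\circ$ of density points of $E_T$.

We claim that each $x\in K_T$ is an average of $k$ points of $E_T^\circ$, for all large $k$. By Steinhaus's theorem, $(E_T^\circ+E_T^\circ)/2$ has an interior point $z$. Write $x=(1-\theta)x'+\theta z$ with $0<\theta<1$ and $x'\in\operatorname{conv}E_T^\circ$, and put $p=\lfloor\theta k/2\rfloor$. Choose $k-2p$ points of $E_T^\circ$ with sum $(1-\theta)kx'+O(1)$. The remainder of $kx$ is $2pz_k$ with $z_k\to z$, and it is supplied by $p$ pairs of points of $E_T^\circ$. This proves the claim.

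Now fix open intervals $T_1<\dots<T_r$, masses $s_j>0$, and

$$v\in s_1K_{T_1}+\dots+s_rK_{T_r}.\tag{A.1}$$

A *context* consists of $r$ finite strings of blocks, the $j$th of total mass $s_j$, whose blocks sum to $v$. Form two lists by inserting fixed additional blocks, with sum $1-v$, before, between or after the strings in two prescribed ways. Let $D$ be the difference of their $M$-values, as a function of the context.

- **(S3)** Suppose that, whenever the types of the $j$th string lie in $E_{T_j}$ for all $j$, some reordering within the strings makes $D$ vanish. Then $D$ vanishes for every context.

To prove this, let $\mathcal A_k$ be the affine space of contexts in which the $j$th string has $k$ blocks of mass $s_j/k$. For large $k$, the claim provides a point of $\mathcal A_k$ all of whose types are density points of the respective sets $E_{T_j}$. The map from $\mathcal A_k$ to any one of its types is affine and onto $A$. Therefore the contexts with all types in the respective $E_{T_j}$ have density one at that point, and so have positive measure in $\mathcal A_k$.

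By (E1), $D$ is a polynomial on $\mathcal A_k$. The product of the polynomials $D\circ\sigma$, over all reorderings $\sigma$ within strings, vanishes on a set of positive measure. One factor thus vanishes identically. Since $\sigma$ maps $\mathcal A_k$ onto itself, $D=0$ on $\mathcal A_k$. An arbitrary context is the limit of those obtained by averaging each string over $k$ equal intervals, so (E2) gives (S3).

*Step 3: All positions in $J$ are available.* Let $t_-$ and $t_+$ be the infimum and supremum of the labels of types in $O$. The label marginal has no atoms, so $t_-<t_+$. Call $t$ *inner* if $t_-<t<t_+$. For inner $t$,

$$1\in uK_{(0,t)}+(1-u)K_{(t,1)}\qquad\text{for all }u\in J.\tag{A.2}$$

Indeed, $E_{(0,t)}$ and $E_{(t,1)}$ both meet $O$, and their union is dense in $B$. Take $1$ as the origin. In every unit direction, one of the two sets has support function $1$, and the other has support function at least $-\delta/2$. The open convex set in (A.2) therefore has support function at least $\delta/2$ in every direction, and it contains the origin.

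Since the sets $K_T$ are open, (A.1) persists under small changes of $v$ and the $s_j$ that preserve $m(v)=\sum s_j$.

*Step 4: Interchanges.* Say that $P,Q\in A$ *commute* if each $u\in J$ has a neighborhood within which interchanging adjacent blocks of types $P$ and $Q$ leaves $M$ unchanged, in every list.

Call $t$ *ordinary* if each $(P,t)\in S$ is a limit of points $(P',t')\in S$ with $t'<t$. All but countably many $t$ are ordinary. Indeed, an exceptional $t$ is isolated from the left in the set of labels of some ball from a countable base, and each such set has only countably many points of this kind.

(i) *If $P$ and $Q$ share an ordinary inner label $t$, they commute.*

Fix $u\in J$. Take $T_1=(0,t)$, $T_2=(t,1)$, and additional blocks $hP,h'Q$. By Step 3, (A.1) holds when $h,h'$ are small and $s_1$ is near $u$. Arrange strings $\alpha,\beta$ with labels in $T_1,T_2$ as in (S1).

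We may insert $(P',t')$ and $(Q,t)$ between the strings, where $t'<t$ and $(P',t')\in S$ is close to $(P,t)$. In the limit, the types of $(\alpha,hP,h'Q,\beta)$ are admissible. The same holds with $P$ and $Q$ interchanged. By (S2),

$$M(\alpha,hP,h'Q,\beta)=M(\alpha,h'Q,hP,\beta),$$

and by (S3) this identity holds for all contexts.

(ii) *If $P$ has labels $t_1<t_2$ and at least one is inner, then $P$ commutes with every $Q\in A$.*

The two cases are mirror images, so let $t_2$ be inner, and fix $u\in J$. Suppose first that $t_1>0$, and take $T_1=(0,t_1)$, $T_2=(t_1,t_2)$, $T_3=(t_2,1)$. The sets $E_{(0,t_2)}$ and $E_{T_1}\cup E_{T_2}$ have the same closure. Hence each point of $K_{(0,t_2)}$ is a convex combination, with positive weights, of points of $K_{T_1}$ and $K_{T_2}$. By (A.2), there is an $s\in(0,u)$ with

$$1\in sK_{T_1}+(u-s)K_{T_2}+(1-u)K_{T_3}.$$

Inserting $P$ at either of its labels, we obtain from (S1)–(S3) that

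$$M(\alpha,hP,\omega,\beta)=M(\alpha,\omega,hP,\beta)$$

for all lists in which $\alpha$ has mass $s$, the string $\omega$ has mass near $u-s$, and $h$ is small. If $t_1=0$, the same holds with $\alpha$ empty and $s=0$. Two applications give

$$M(\alpha,\omega,hP,h'Q,\beta)=M(\alpha,hP,\omega,h'Q,\beta)=M(\alpha,\omega,h'Q,hP,\beta).$$

Every list can be cut at position $s$, so (ii) follows.

*Step 5: Pairwise commuting types span a free subspace.* It suffices to consider affinely independent types $Q_0,\dots,Q_r$. Let $\varphi,\varphi'$ agree outside a closed interval $I\subset J$.

Suppose first that both take only the values $Q_i$ on $I$. Their integrals over $I$ agree, so each $Q_i$ occupies the same total length in both. After cutting into sufficiently short blocks, adjacent interchanges turn one into the other. By compactness of $I$, these leave $M$ unchanged.

Next let their values on $I$ lie in the simplex spanned by the $Q_i$. Approximate each step by a rapid alternation of the $Q_i$ with the same integral, and apply (E2).

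Finally, let their values on $I$ lie in the affine hull. Take a step profile $\varphi_0$ that equals the barycenter of the simplex on $I$. Then $M((1-\lambda)\varphi_0+\lambda\varphi)=M((1-\lambda)\varphi_0+\lambda\varphi')$ for small $\lambda$, and by (E1) also for $\lambda=1$.

*Step 6: Every open ball $O'\subset O$ meets a free hyperplane.* Let $R$ be the closed set of types that have both $t_-$ and $t_+$ as labels. Almost every type in $O$ has an inner label. So if $O'\subset R$, then (ii) and Step 5 show that $A$ is free, and with it every hyperplane.

Otherwise, shrink $O'$ so that it misses $R$. Choose an ordinary $t$ such that $\nu(O'\times[0,t))$ and $\nu(O'\times(t,1])$ are positive. This $t$ is inner. Consider the types in $O'$ with a label at most $t$, and those with a label at least $t$. The two sets are relatively closed, have positive measure, and cover $O'$. Their intersection cannot lie in an affine subspace of codimension two, because removing such a subspace leaves $O'$ connected.

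Each type in the intersection either has the label $t$, or has labels on both sides of $t$. In the latter case one of these labels is inner, since the type is not in $R$. By (i) and (ii), the types in the intersection commute pairwise. Their affine hull is free and contains a hyperplane that meets $O'$.

Finitely many hyperplanes cannot meet every ball in $O$, so the lemma follows. ∎

### A.3 Free hyperplanes yield invariant transfers

In the next lemma, $W$ may be any subspace of $L^\infty$ that contains $1$, and $J$ may be any open subinterval of $(0,1)$. Profiles take values in $W$. The letters $\psi$ and $\chi$ denote real step functions on $[0,1]$ with integral zero.

**Lemma A.2.** *Let $M$ be regular, and let $n\in W$ have mass zero. Suppose that the derivative of $M$ at $\varphi$ in the direction $\psi n$ vanishes whenever $\psi$ is supported in a closed interval $I\subset J$ on which the step profile $\varphi$ is constant. Then $M(\varphi+\psi n)=M(\varphi)$ for all step profiles $\varphi$ and all $\psi$ with compact support in $J$.*

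*Proof.* By (E1), $M(1+x)=\sum_{j\le d}M_j(x,\dots,x)$ with symmetric $j$-linear forms $M_j$. By polarization and (E2), these forms are jointly continuous along bounded weak-star convergent sequences. The hypothesis and polarization give

$$M_j(\psi n,x_2,\dots,x_j)=0\tag{A.3}$$

whenever $\psi$ is supported in a closed interval $I\subset J$ on which all the $x_i$ are constant. We remove the constancy requirement from one argument at a time.

The argument in question is a finite sum of terms $\chi e$ with $e\in W$ and $m(e)=0$. Fix $e$, the interval $I$, and the other arguments. The left side of (A.3) is then a bilinear form $\Lambda(\psi,\chi)$. It vanishes if $\psi$ is supported in a subinterval of $I$ on which $\chi$ is constant.

Put $\Psi(u)=\int_0^u\psi$, and let $\chi_u$ have a single unit jump at an interior point $u$ of $I$. If $\Psi(u)=0$, then $\psi$ splits at $u$ into two parts of integral zero, and $\Lambda(\psi,\chi_u)=0$. Hence $\Lambda(\psi,\chi_u)=c(u)\Psi(u)$ for a function $c$, which is continuous because $\Lambda$ is. By linearity,

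$$\Lambda(\psi,\chi)=\sum_u c(u)\,\Psi(u)\,\Delta\chi(u),$$

where the sum runs over the jumps of $\chi$ in the interior of $I$.

Divide an interval $[s,t]$ in the interior of $I$ into $2k$ equal cells. Let $\psi=\chi$ equal $1,-1,1,-1,\dots$ on these cells and zero elsewhere. As $k\to\infty$, the sum tends to $-\int_s^tc$. But $\psi$ and $\chi$ tend to zero in the weak-star topology, so the limit is zero. Thus $c=0$ and $\Lambda=0$.

Hence (A.3) holds without any constancy requirement. The derivative in the direction $\psi n$ therefore vanishes at every step profile. ∎

Return to the finite-dimensional $W$ and to $J=(\delta,1-\delta)$. Let $N(W,\delta)$ consist of those $n\in W$ such that transfers of multiples of $n$ never change $M$, in lists from $W$, when the two blocks occupy a closed subinterval of $J$. Alternating small transfers shows that this is a linear space.

**Lemma A.3.** *If $M$ is regular and proper, then $N(W,\delta)$ has codimension at most two in $W$.*

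*Proof.* By Lemma A.1, one of the following two cases occurs.

*Case 1: Two free hyperplanes are not parallel.* Let $W_1,W_2$ be their linear spans. Then $W=W_1+W_2$, and $N'=W_1\cap W_2$ has codimension two and contains a type $P$.

Consider adjacent blocks $f,g$ located in $J$, each belonging to $W_1\cup W_2$, and let $n\in N'$ with $0<m(n)<m(g)$. By freeness, both of the operations

$$(f,g)\to(f,n,g-n)\to(f+n,g-n)$$

preserve $M$. A transfer of negative mass is the reverse of such a transfer. A transfer of mass zero is a transfer of $n+\varepsilon P$ followed by one of $-\varepsilon P$. So all transfers from $N'$ between such blocks preserve $M$.

Now let $f,g\in W$ be arbitrary adjacent blocks located in $J$, and let $n\in N'$ be such that $f+n$ and $g-n$ have positive mass. Write $f=f_1+f_2$ with $f_i\in W_i$. By adding and subtracting a multiple of $P$, arrange that $m(f_1)=m(f_2)$. Decompose $g$ in the same way.

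Replace $f$ by $k$ repetitions of $(f_1/k,f_2/k)$, and treat $g$ likewise. Form a second list in the same manner from $f_i+n/2$ and $g_i-n/2$. By (E3) and the preceding paragraph on transfers, the two lists have the same $M$-value. As $k\to\infty$, (E2) shows that the transfer $(f,g)\to(f+n,g-n)$ preserves $M$. Thus $N'\subset N(W,\delta)$.

*Case 2: Infinitely many parallel hyperplanes $\{\ell=c\}$ are free.* Here $\ell$ is a linear functional on $W$ that is not constant on $A$. Let $m(n)=\ell(n)=0$, and choose $e\in W$ with $m(e)=0$ and $\ell(e)=1$.

Let $\varphi$ be constant on a closed interval $I\subset J$ that supports $\psi$, and take $\chi$ equal to $1$ on $I$. The polynomial

$$s\mapsto M(\varphi+s\chi e+\psi n)-M(\varphi+s\chi e)$$

has infinitely many zeros by freeness, so it vanishes at $s=0$. Hence Lemma A.2 applies. A transfer of a multiple of $n$ adds a term $\psi n$ to the profile, so $n\in N(W,\delta)$. ∎

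### A.4 Conclusion

*Proof of Theorem 2.2.* Let $N$ be the linear space of all $n\in L^\infty$ such that transfers of multiples of $n$ never change $M$, in any list and at any position. We first show that $N$ has codimension at most two. This is trivial if $\dim L^\infty\le2$.

Otherwise, for finite-dimensional $W_0$,

$$N\cap W_0=\bigcap_{W\supset W_0,\ \delta}N(W,\delta)\cap W_0.$$

Indeed, every list lies in some $W$. A transfer that involves the first or last block is handled by cutting a thin outer piece off that block and using (E2). The family on the right is directed downward, and by Lemma A.3 its members have codimension at most two in $W_0$. So does their intersection. As $W_0$ is arbitrary, $N$ has codimension at most two.

By (E2), $N$ is closed under weak-star limits of bounded sequences. Since $L^1(G)$ is separable, the Krein–Šmulian theorem shows that $N$ is weak-star closed. Hence there are $a,b\in L^1(G)$ such that $N$ is the kernel of

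$$\Gamma f=\left(\int af\,dG,\ \int bf\,dG\right).$$

By (E3), two lists with the same images $\Gamma f_i$ have the same $M$-value.

Finally, suppose that the curves of $(X,Y)$ and $(X',Y')$ satisfy $\gamma\circ\theta=\gamma'\circ\theta'$. For $i=1,\dots,k$, put

$$f_i=(1-\varepsilon)\,\mathbb P\big(\theta(\tfrac{i-1}k)<U\le\theta(\tfrac ik)\,\big|\,Y=\cdot\big)+\frac\varepsilon k,\tag{A.4}$$

and define $f_i'$ from $\theta'$ and $(U',Y')$. These are lists with $\Gamma f_i=\Gamma f_i'$, so their $M$-values agree. Let $\varepsilon\to0$ and then $k\to\infty$. By (R1), $M(X,Y)=M(X',Y')$. ∎

## Appendix B: Remaining proofs for Section 2

The curve of a list is the polygon with edges $\Gamma f_i$. We call a function or list *strictly positive* if it is bounded below by a positive constant.

*Proof of Corollary 2.3.* In each part, suppose that the measure is proper and take $\Gamma$ from Theorem 2.2.

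(a) On lists, CID is a nonconstant affine function of $\sum_{i<j}\sigma(f_i,f_j)$, where

$$\sigma(f,g)=\iint\operatorname{sgn}(y'-y)f(y)g(y')\,dG(y)\,dG(y').$$

A transfer of $n$ changes this sum by $\sigma(n,f+g)$. In strictly positive lists of length three, $f+g$ ranges over an open set. Hence $\Gamma n=0$ implies $\sigma(n,\cdot)=0$.

Take the normalized indicators of four consecutive intervals of positive probability. On their span, $\sigma$ has the matrix $(\operatorname{sgn}(j-i))_{i,j}$, with determinant one. But the span contains some $n\ne0$ with $\Gamma n=0$, a contradiction.

(b) Blocks are now vectors in $\mathbb R^K$, and the measure is a polynomial in their entries. If $\Gamma n=0$, its derivative under a transfer of $\lambda n$ vanishes at $\lambda=0$ for strictly positive lists, and hence for all nonnegative lists. Let $e_k$ be the indicator of class $k$. For $k<K$, consider

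$$(e_1,\dots,e_{k-1},\tfrac12e_{k+1},\tfrac12e_{k+1},e_{k+2},\dots,e_K,e_k),$$

and transfer $\lambda n$ between the two halves. To first order, a correctly ordered sample must draw class $k$ from one of these halves. The derivative is therefore $n_k(\frac34-\frac14)$, so $n_k=0$. The mirror image gives $n_K=0$. Thus $\Gamma$ is injective on $\mathbb R^K$, which is impossible.

(c) The indicators of the intervals $[0,t]$ span an infinite-dimensional space. So there are $t\in(0,1)$ and a bounded $n$ with $m(n)=0$, $\Gamma n=0$ and $\int_0^tn\ne0$. Take a strictly positive type $P$ with median $t$. For small $\varepsilon$, the type $Q=P+\varepsilon n$ is strictly positive and has a different median.

Complete two blocks $hP,hQ$ of small mass to a strictly positive list, and sort it by medians. Interchanging $hP$ and $hQ$ leaves the curve unchanged. This gives an optimal ranking that does not sort the medians. ∎

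*Details for Remark 2.4.* Chatterjee's coefficient is quadratic along mixtures and takes the same value for all one-to-one functions of $Z$. It vanishes only under independence. For any $\Gamma$, choose a small $n\ne0$ with $m(n)=0$ and $\Gamma n=0$. The list $(\frac12+n,\frac12-n)$ has the curve of an independent pair and a positive coefficient.

The functions $g$ in (1) form a compact subset of $L^1[0,1]$, which yields (R1). Sorting by lower medians attains the bound $-\mathbb E\min_t\mathbb E[\,|t-Y|\mid Z]$, so (1) is proper. The interchange in the proof of Corollary 2.3(c) preserves the curve. It strictly lowers (1), because the medians there are unique and the infimum is attained. ∎

*Proof of Theorem 2.5 and Corollary 2.6.* Theorem 2.2 shows that (a) implies (b).

*(c) implies (a) and Corollary 2.6.* Let $X$ be a function of $Z$. A point of its curve corresponds to an event $R=\{U\le u\}$. Apart from the common endpoints, the point with the same abscissa on the curve of $T$ corresponds to an event $R'$ with $\{T<t\}\subset R'\subset\{T\le t\}$, up to null sets. Both events depend only on $Z$ and independent randomization. Therefore

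$$\mathbb E\big[b(Y)(\mathbf 1_R-\mathbf 1_{R'})\big]=\mathbb E\big[a(Y)(T-t)(\mathbf 1_R-\mathbf 1_{R'})\big]\ge0.$$

This is the Neyman–Pearson argument, and it applies however ties in $T$ are broken. It proves Corollary 2.6(a) and propriety.

If $X$ has finitely many values, a nondecreasing transformation replaces its curve by an inscribed polygon. Every such polygon lies on or above the greatest convex minorant. The minorant is the curve of the isotonic regression (Barlow et al., 1972), with values of weight zero pooled with a neighbor. This proves Corollary 2.6(b).

*(b) implies (c).* If $M$ is constant, take $a=1$ and $b=0$. Assume that it is not. For $0<\mathbb P(Y\le t)<1$, put

$$n_t=\mathbf 1_{(-\infty,t]}-\mathbb P(Y\le t).$$

A transfer of a nonnegative combination of the $n_t$ raises the joint distribution function. So it cannot lower $M$, provided the lists are nonnegative. Let $\mathcal D$ be the convex cone generated by the vectors $\Gamma n_t$. Only constants are orthogonal to all the $n_t$.

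We first choose $a,b$ such that

$$a\ge0,\qquad b=0\text{ on }\{a=0\},\qquad(0,-1)\in\mathcal D.\tag{B.1}$$

If $1,a,b$ are linearly dependent, we may enlarge the span of $a,b$ if necessary and assume that $a=1$. Then $b$ is nonconstant because $M$ is, and (B.1) holds for $b$ or $-b$.

If $1,a,b$ are linearly independent, the $\Gamma n_t$ span the plane, so $\mathcal D$ has interior points. We claim that no strictly positive $f$ has $\Gamma f\in\pm\operatorname{int}\mathcal D$.

Suppose that one does. Scale it down and place it in the interior of a strictly positive list $(\alpha,f,\beta)$. For $0<s<1$ and $m(n)=0$, consider

$$\frac{d}{d\lambda}\Big|_{\lambda=0}M\big(\alpha,\ sf+\lambda n,\ (1-s)f-\lambda n,\ \beta\big).\tag{B.2}$$

By (b), this is a linear function of $\Gamma n$. It is nonnegative on $\mathcal D$. It vanishes at $\Gamma n=\Gamma f$, where the transfer only moves a vertex along an edge. Hence it is identically zero.

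For fixed masses with $m(f)$ sufficiently small, the lists just considered form a nonempty open set. By (E1), (B.2) vanishes for all lists with these masses. Every step function of integral zero on an interval is a sum of such functions with two steps and short support. Thus Lemma A.2 applies with $W=L^\infty$ and $J=(0,1)$, for every $n$ of mass zero. Together with (E2) and (R1), it makes $M$ constant, a contradiction.

The map $\Gamma$ is open, so the claim also excludes $\Gamma f=0$. Hence $\det(w,\Gamma f)\ne0$ for all $w\in\operatorname{int}\mathcal D$ and all strictly positive $f$. By connectedness, the determinant has a constant sign $\eta$. It follows that, almost surely,

$$\eta\det\big(w,(a(Y),b(Y))\big)\ge0\qquad\text{for all }w\in\operatorname{int}\mathcal D.$$

As $w$ ranges over an open set, the inequality is strict unless $a(Y)=b(Y)=0$. Fix one such $w$. Choose linear coordinates in which the first coordinate is $\eta\det(w,\cdot)$ and $w=(0,-1)$. This gives (B.1).

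Now suppose that $L_{X,Y}\le L_{X',Y'}$. The first coordinates of the two curves are continuous and nondecreasing, so we can choose $\theta,\theta'$ that match them. Form the strictly positive lists $f,f'$ in (A.4). Then

$$\Gamma\sum_{l\le i}(f_l-f_l')=c_i\,(0,-1),\qquad c_i\ge0.$$

Let $n$ be a nonnegative combination of the $n_t$ with $\Gamma n=(0,-1)$. Move from $f'$ to $f$ along the segment in steps of size $h$. Each step produces the same curve as transferring $hc_in$ between blocks $i$ and $i+1$, for every $i$. For small $h$ these transfers preserve nonnegativity, so no step lowers $M$. Thus $M(f)\ge M(f')$, and (R1) yields (c). ∎

## Appendix C: Proofs for Section 3

*Proof of Theorem 3.1.* (a) Take $a,b$ and $N=\ker\Gamma$ from Section A.4, and write $(\psi\otimes n)(u,v)=\psi(u)n(v)$. Let $\psi$ be bounded with integral zero, and let $n\in N$ have mass zero. By (E2) and (E3), adding $\psi\otimes n$ to any profile leaves $\kappa$ unchanged. By symmetry, so does adding $n\otimes\psi$.

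Let $e=(e_1,\dots,e_r)^\top$ be a basis for the span of $a-\int a$ and $b-\int b$, so that $r\le2$. Choose step functions $p_j$ of integral zero with $\int e_ip_j=\delta_{ij}$. Every step function of integral zero is a combination of the $p_j$ plus an element of $N$ of mass zero. Consequently,

$$\kappa(\varphi)=\Phi(\Sigma(\varphi)),\qquad\Sigma(\varphi)=\iint e(u)e(v)^\top\varphi(u,v)\,du\,dv,$$

where $\Phi(\Sigma)=\kappa(1+\sum_{i,j}\Sigma_{ij}\,p_i\otimes p_j)$ is a polynomial. This holds first for profiles that are constant on the cells of a grid, and then for all profiles by (E2). Since $\kappa$ is nonconstant, $r\ge1$ and $\Phi$ is nonconstant.

Suppose that $r=2$. Then $1,a,b$ are linearly independent, so $N$ contains an element $n_0$ of mass one. For every sufficiently short interval $I$, the functions $1,e_1,e_2$ remain linearly independent on the complement of $I$. Choose dual step functions $q_0,q_1,q_2$ supported there. For bounded $w$ of integral zero, the profile

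$$\varphi=1+(\mathbf 1_I-|I|q_0)\otimes(n_0+w-1)+\sum_{i,j=1}^2c_{ij}\,q_i\otimes p_j$$

equals $n_0+w$ on $I$. The constants $c_{ij}$ can be chosen to make $\Sigma(\varphi)$ any prescribed matrix.

Let $\psi$ be a step function of integral zero, supported in $I$, with values $\psi_l\in(-1,1)$ on intervals $I_l$ that partition $I$. The blocks of $\varphi+\psi\otimes w$ on these intervals satisfy

$$|I_l|\big(n_0+(1+\psi_l)w\big)\equiv|I_l|(1+\psi_l)(n_0+w)\pmod N.$$

The blocks on the right merely cut up $|I|(n_0+w)$. By (E3), $\kappa(\varphi+\psi\otimes w)=\kappa(\varphi)$. Hence $\Phi$ is invariant under translation by $(\int e\psi)(\int ew)^\top$ and by its multiples.

Every step function of integral zero is a linear combination of such functions $\psi$, with varying short intervals $I$. The translations therefore span all $2\times2$ matrices. This makes $\Phi$ constant, a contradiction.

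So $r=1$, and we rename $e_1$ as $b$. For the copula that is uniform on the diagonal cells of the $k$th dyadic grid, $\Sigma=\|b_k\|_2^2$, where $b_k$ is the corresponding conditional expectation of $b$. The set of copulas is compact, so $\kappa$ is bounded. Since $\Phi$ is a nonconstant polynomial, the norms $\|b_k\|_2$ are bounded, and $b\in L^2$. Both sides of (3) are now weakly continuous, so (3) extends to all copulas.

(b) Let $\kappa$ be monotone and proper. We adapt the perturbation in Hofert and Koike (2019, Proposition 1). Let $\psi$ and $\psi'$ each have the form $\mathbf 1_{I'}-\mathbf 1_I$, with intervals $I<I'$ of equal length. Mix any copula with a small amount of independence, and let $z$ be the resulting value of $\mathbb E[b(U)b(V)]$. Adding a small positive multiple of the signed density $\psi\otimes\psi'$ raises the distribution function, so

$$\Phi'(z)\int b\psi\int b\psi'\ge0.$$

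Taking $\psi=\psi'$ with $\int b\psi\ne0$ shows that $\Phi'\ge0$ on the range. At a point where $\Phi'>0$, we find that no two of the integrals $\int b\psi$ have opposite signs. Hence $b$ or $-b$ has a nondecreasing version.

Conversely, suppose that (3) holds with nondecreasing $b$ and $\Phi$. For any $G$, put $b_G(Y)=\mathbb E[b(V)\mid Y]$. Then $\kappa(X,Y)=\Phi(\mathbb E[b(U)b_G(Y)])$. By the rearrangement inequality, sorting cases by $\mathbb E[b_G(Y)\mid Z]$ is optimal. ∎

*Proof of Corollary 3.2.* Suppose that $\kappa$ is proper. It is nonconstant by the bridge property, so (3) holds. For dichotomous $Y$, we have $b_G(Y)=c(Y-\pi)$ for a constant $c$. Put $x(u)=\mathbb P(Y=1\mid U=u)-\pi$. The bridge property reads

$$\Phi\left(c\int_0^1b(u)x(u)\,du\right)=\frac{2\kappa(Y,Y)}{\pi(1-\pi)}\int_0^1\left(u-\tfrac12\right)x(u)\,du.$$

It holds for all sufficiently small step functions $x$ of integral zero. Scaling an $x$ for which the right side is nonzero shows that $\Phi$ is linear and nonzero. It then follows that $b$ is proportional to $u-\frac12$. So $\kappa$ is a nonzero multiple of Spearman's Rho.

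Conversely, any such multiple is proper, with cases sorted by increasing or decreasing expected grade according to its sign. Finally, independent randomization gives $\operatorname{cov}(U,V)=\operatorname{cov}(\bar F(X),\bar G(Y))$, so (4) equals CMA. ∎
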